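# Taking the Square Root of the Optimality Gap in Online Constrained K-Means by Reusing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Online constrained k-means labels each of $N$ instances on arrival while keeping each of $K$ clusters above a minimal size. Its assignment step has an $O(\sqrt N)$ regret bound. This bound is the same in every epoch, although the labels of the previous epoch are kept in memory. We ask what those labels are worth, and show that one shuffled pass can take the square root of their optimality gap. Concretely, we propose an online assignment that **Re**uses **La**bels (**ReLa**). If the stored labels are worse than the optimum by $G$, it meets every size constraint and has regret $\tilde O(\sqrt{KG}+K)$ with high probability. It does not know $G$, makes no distributional assumption on the scores, and keeps $\tilde O(K)$ numbers besides the labels. For fixed scores, $O(\log\log N)$ epochs therefore reduce the gap to $\tilde O(K)$. When the centers are updated between epochs, the total regret of $T\le N/K$ epochs is $\tilde O(\sqrt{KNT})$. Lower bounds show that both square-root rates are optimal up to logarithmic factors, and that both the stored labels and the shuffling are needed.

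## 1. Introduction

Many methods for unsupervised representation learning alternate between clustering the data and training an encoder to predict the clusters [4, 9, 23]. The cluster sizes have to be constrained, since otherwise one cluster can absorb most of the data. The labeling step then becomes a transportation problem, which is expensive to solve in batch mode.

CoKe, proposed by Qian et al. [23], solves this problem online. It adopts the lower bounds on cluster sizes from [7], keeps one dual variable per cluster, and labels each instance as it arrives. Its regret and its constraint violation are $O(\sqrt N)$ per epoch. CoKe also stores one label per instance, because the encoder is trained on the labels of the previous epoch. The assignment step never reads these labels. Hence its guarantee is no better in the last epoch than in the first, and it may replace good labels by worse ones. For this reason, the convergence statement in [23] requires a check that discards new labels when they bring no improvement.

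In this work, we ask how much the stored labels can help the assignment. Suppose that they are worse than the current optimum by $G$. Keeping them costs $G$. Ignoring them costs order $\sqrt{KN}$ in the worst case, when the minimal size is proportional to $N/K$. One might expect the smaller of these two costs to be the answer. We show that the answer is $\sqrt{KG}$, up to logarithmic factors, whenever $G\ge K$.

Our method regards each instance as a possible move away from its stored label and prices these moves with a second-order dual update. Known analyses of such updates control the dual objective, but they give a violation bound that grows with $\sqrt N$. We instead bound regret and violation together by the quality of the *current* dual variables. Under a random order, these variables are good at some time shortly before the end of the epoch. The method detects a suitable time, stops, and keeps the stored labels of the remaining instances.

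Since the output of one epoch is the input of the next, the guarantee compounds. Measured in units of $K\log K\log N$, the gap is replaced by a constant times its square root in each epoch. This is a theoretical study, and we report no experiments.

## 2. Related Work

### 2.1 Online Assignment

For online packing programs in random order, the competitive ratio approaches one as the capacities grow [1, 2, 15]. With $K$ capacities of size $N/K$, the best ratios correspond to an additive loss of order $\sqrt{KN}$, up to logarithms. Logarithmic or constant regret is possible under assumptions on the input distribution [3, 18, 19]. We make no such assumption.

Stored labels can be viewed as advice. Algorithms with advice for packing and matching [8, 11] aim to stay competitive with both the advice and an algorithm without advice. Our bound improves on both of these benchmarks by a polynomial factor when, for example, $G=\sqrt{KN}$ and $K\le N^{0.9}$. Improving an initial allocation is also the goal in online trading, where Koutsoupias and Lazos [17] study the gain from trade for a single good.

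Within deep clustering, the closest work is SeCu [22]. It uses the stored labels for coordinate descent on an entropy-regularized objective. It proves that this objective does not increase, but gives no rate.

For $K=2$ and balanced clusters, the assignment problem amounts to finding a median. Guha and McGregor [12] do this in $O(\log\log N)$ random-order passes with polylogarithmic memory. Our Corollary 1 is an approximate counterpart for all $K$. In arbitrary order, transport can be solved to additive error $\epsilon N$ in $\tilde O(1/\epsilon)$ passes with $O(N)$ memory [5].

### 2.2 Small-Loss Bounds

Our dual update is a variant of the online Newton step [13], and we use its log-determinant argument. Second-order bounds of this kind [27] were turned into small-loss bounds for inverse optimization in [25]. Our dual loss is essentially the suboptimality loss used there, with the stored label as the observed action. Sakaue [24] recently obtained minimax small-loss bounds for general convex losses. The random-order model is studied in [26].

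These results bound the regret against a comparator in terms of the loss of that comparator. To control the cluster sizes, one must compete with the vertices of the dual domain, whose loss can grow linearly in $N$ even when $G=0$. Inequality (8) and the stopping rule below overcome this difficulty. To our knowledge, no earlier online assignment method has regret governed by the square root of the gap of a given solution.

## 3. Proposed Method

### 3.1 Objective for Assignment with Stored Labels

Let $2\le K\le N$. Instance $i$ has a score $s_{i,k}\in[0,1]$ for cluster $k$. For unit representations and centers, one can take $s_{i,k}=(1+\mathbf x_i^\top\mathbf c_k)/2$. The minimal sizes $\gamma_k$ are nonnegative integers with $\sum_k\gamma_k\le N$. For a labeling $y$ with cluster sizes $n_k(y)$, define
$$S(y)=\sum_i s_{i,y_i},\qquad \mathcal V(y)=\sum_k(\gamma_k-n_k(y))_+,\qquad \mathcal R(y)=\mathrm{OPT}-S(y).$$
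A labeling is feasible if $\mathcal V(y)=0$, and $\mathrm{OPT}$ is the largest score of a feasible labeling.

As in the analysis of [23], the scores are fixed during an epoch and the instances arrive in random order, which we take to be uniform. Each instance reveals its scores and must be labeled irrevocably. In addition, we have a feasible stored labeling $u$ and its cluster sizes. Its gap $G=\mathcal R(u)$ is unknown. We write
$$\tau=1+\ln K,\qquad L=K\ln N,\qquad \Lambda=\tau L .$$
The notation $\tilde O$ hides powers of $\log N$.

We measure the Lagrangian relative to $u$. Let $\sigma_k=n_k(u)-\gamma_k\ge0$. For dual variables $\rho\in\mathcal P=[0,1]^K$, define the affine functions
$$a_{i,k}(\rho)=\frac{s_{i,k}-s_{i,u_i}}{3\tau}+\frac13\Big(\rho_k-\rho_{u_i}+\frac{\sigma^\top\rho}{N}\Big). \tag{1}$$
Let $f_i=\max_k a_{i,k}$ and $F=\sum_i f_i$. For every labeling $y$,
$$3\tau\sum_i a_{i,y_i}(\rho)=S(y)-S(u)+\tau\sum_k\rho_k\,(n_k(y)-\gamma_k).$$
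Minimizing over $\rho$ gives
$$3\tau\min_{\rho\in\mathcal P}\sum_i a_{i,y_i}(\rho)=S(y)-S(u)-\tau\mathcal V(y). \tag{2}$$
On $\mathcal P$ we have $|a_{i,k}|\le1$ and $a_{i,u_i}\ge0$, so $0\le f_i\le1$. The gradient of $a_{i,k}$ has $\ell_1$ norm at most $1$. Moreover, $\min_{\mathcal P}F=G/(3\tau)$ by Lemma 1 in the appendix. Good stored labels thus give a dual problem with nonnegative losses and a small minimum.

### 3.2 Online Assignment by Reusing Labels

From now on, we number the instances in order of arrival.

#### 3.2.1 Dual Update

Start from $\rho^1=0$. For instance $t$, propose the label
$$\hat y_t\in\arg\max_k\ \big(s_{t,k}+\tau\rho^t_k\big). \tag{3}$$
Write $a_t=a_{t,\hat y_t}$, so that $a_t(\rho^t)=f_t(\rho^t)$, and let
$$A_t=\sum_{j\le t}a_j,\qquad D_t=\sum_{j\le t}f_j(\rho^j),\qquad \eta_t=\frac14\sqrt{\frac{L}{L+D_t}}. \tag{4}$$
The dual variables are updated as
$$\rho^{t+1}=\arg\min_{\rho\in\mathcal P}\ A_t(\rho)+Q_t(\rho),\qquad Q_t(\rho)=\|\rho\|_2^2+\sum_{j\le t}w_{t,j}\,a_j(\rho)^2. \tag{5}$$
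The basic version uses the *exact weights* $w_{t,j}=\eta_j$.

Rule (3) has the same form as in CoKe, and the difference lies in (5). Informally, each move stiffens the difference between the dual variables of the two clusters involved. Clusters that often exchange instances obtain a stable relative price, while their dual variables can still move together.

#### 3.2.2 Stopping Early

Let $\Gamma_t=\min_{\mathcal P}A_t$, which can be computed coordinate by coordinate. By (2), $3\tau\Gamma_t$ is a lower bound on the penalized improvement obtained by keeping the stored labels after time $t$. The quantity $ND_t/t$ estimates the available improvement on the same scale as $\Gamma_t$. We stop at the first $t$ with
$$t\ge \frac N2\quad\text{and}\quad \Gamma_t\ge\frac NtD_t-C_0\sqrt{L(L+D_t)}, \tag{6}$$
where $C_0$ is an absolute constant. After that time, every proposal is the stored label.

#### 3.2.3 Enforcing the Sizes

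Call cluster $k$ *open* if it has received fewer than $\gamma_k$ instances in this epoch. We commit $y_t=\hat y_t$, with one exception. Suppose that $\hat y_t$ is not open and that the open clusters together need all $N-t+1$ unlabeled instances. Then we *redirect* instance $t$ to an open cluster that has received the fewest redirected instances.

#### 3.2.4 Reducing the Memory

With exact weights, the state consists of $O(K^2)$ numbers. The analysis needs only that the weights are nonnegative and that, for all $t$ and on all of $\mathbb R^K$,
$$Q_t\ge Q_{t-1}+\eta_ta_t^2, \tag{W1}$$
$$\sum_{j\le t}w_{t,j}|a_j|^p\le2\sum_{j\le t}\eta_j|a_j|^p\qquad(p=1,2). \tag{W2}$$
Lemma 5 maintains *sampled weights* with these properties, of which only $O(K\log^4N)$ are nonzero. Here memory means the numbers carried from one instance to the next, apart from the label table. Algorithm 1 collects the steps.

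> **Algorithm 1.** Online Assignment by **Re**using **La**bels (ReLa)
>
> **Input:** feasible stored labels $u$, their cluster sizes, minimal sizes $\gamma$.
>
> Set $\rho^1=0$. For $t=1,\dots,N$:
> 1. If (6) held at an earlier time, set $\hat y_t=u_t$. Otherwise, obtain $\hat y_t$ from (3), perform (4) and (5), and test (6).
> 2. Commit $y_t$ as in Sec. 3.2.3 and write it over $u_t$.

**Theorem 1.** *There are absolute constants $C_0$ and $C\ge1$ such that the following holds for all scores and all feasible stored labels. The output $y$ of Algorithm 1 is always feasible, and with probability at least $1-N^{-3}$,*
$$\mathcal R(y)\le C\big(\sqrt{\Lambda G}+\Lambda\big).$$
*This holds with exact weights and $O(K^2)$ memory, and with sampled weights and $O(K\log^4N)$ memory.*

**Remark.** The bound depends on $N$ only through $\ln N$ and $G$. If $u$ differs from some optimal labeling on $M$ instances, then $G\le M$. If $G\ge4C^2\Lambda$, the bound is at most $3G/4$. Hence the new labels improve on the stored ones with high probability until the gap is $O(\Lambda)$, with no separate check. All proofs are in the appendix.

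### 3.3 Convergence over Epochs

Now run Algorithm 1 repeatedly with a fresh shuffle in each epoch. The initial labeling $y^0$ can be any feasible one, and epoch $e$ turns $y^{e-1}$ into $y^e$.

**Corollary 1.** *If the scores do not change, then after $\lceil\log_2\log_2N\rceil$ epochs the gap is $O(\Lambda)$ with probability at least $1-N^{-2}$.*

In training, the scores do change. Let $S_e$ be the objective of epoch $e$. It may depend arbitrarily on earlier epochs, but it is fixed before the shuffle. Let $G_e$ and $\mathcal R_e$ be the gaps of $y^{e-1}$ and $y^e$ under $S_e$. The total harm done to the current labels by the changes is
$$\Delta=\sum_{e=2}^T\big(S_{e-1}(y^{e-1})-S_e(y^{e-1})\big)_+ .$$

**Corollary 2.** *With probability at least $1-TN^{-3}$,*
$$\sum_{e=1}^T\mathcal R_e=O\Big(\sqrt{\Lambda T(N+\Delta)}+\Lambda T\Big),\qquad \frac1T\sum_{e=1}^TG_e=O\Big(\frac{N+\Delta}{T}+\Lambda\Big).$$

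**Remark.** Replacing each center by the normalized mean of its cluster cannot lower the score of the current labels. So $\Delta=0$ for constrained k-means on fixed representations, however far the centers move. For the batch algorithm, which solves every assignment exactly, telescoping bounds the average gap by $N/T$. The online algorithm matches this bound up to a constant factor and an additive $O(\Lambda)$.

## 4. Lower Bounds and Comparison

### 4.1 Optimality and Ablation

The next theorem shows that the rates above cannot be improved beyond logarithmic factors. It also shows what happens when the stored labels or the shuffling are removed. It allows randomization, unlimited memory and violated constraints.

**Theorem 2.** *Let $\gamma_1=\dots=\gamma_K=\gamma\ge1$, $K\gamma\le N$ and $1\le\bar G\le K\gamma$. There is an absolute constant $c>0$ such that the following hold for every online algorithm.*

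1. *(One epoch.) On some input with $G\le\bar G$, we have $\mathbb E[\mathcal R+\mathcal V]\ge c\min\{\bar G,\sqrt{K\bar G}\}$.*
2. *(Many epochs.) For every $T\le\gamma$, there is a sequence of $T$ score matrices, entrywise nondecreasing so that $\Delta=0$, on which $\sum_e\mathbb E[\mathcal R_e+\mathcal V(y^e)]\ge cK\sqrt{\gamma T}$.*
3. *(Without stored labels.) If the algorithm does not read $u$, then on some single-epoch input with $G=0$, we have $\mathbb E[\mathcal R+\mathcal V]\ge cK\sqrt\gamma$.*
4. *(Without shuffling.) For some input with $G\le\bar G$ and some fixed order, we have $\mathbb E[\mathcal R+\mathcal V]\ge c\bar G$.*

### 4.2 Comparison with State-of-the-Art

Table 1 compares the guarantees for $\gamma=\Theta(N/K)$, which is the setting used in CoKe.

| Quantity | Earlier guarantee | ReLa | Lower bound |
|---|---|---|---|
| Regret in one epoch, $G\ge K$ | $O(\sqrt N)$ for fixed $K$ [23]; $\tilde O(\sqrt{KN})$ with capacities $N/K$ [1, 15] | $\tilde O(\sqrt{KG})$ | $\Omega(\sqrt{KG})$ |
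| Regret in $T\le\gamma$ epochs, $\Delta=0$ | $T$ times the above | $\tilde O(\sqrt{KNT})$ | $\Omega(\sqrt{KNT})$ |
| Passes to gap $\tilde O(K)$, fixed scores | $\tilde O(N/K)$, balanced, any order [5] | $O(\log\log N)$, shuffled | none proved here |

*Table 1. Guarantees for constrained assignment.*

## 5. Conclusion

The labels that online constrained k-means already stores are enough to take the square root of the optimality gap in each epoch, and no online method can do essentially better in one epoch. A factor $\sqrt{\log K\log N}$ remains between our upper and lower bounds, and we do not know whether $\log\log N$ epochs are necessary. The result is asymptotic: the constants are large, and each step solves a quadratic program in $K$ variables. Strong augmentation can also keep $G$ large in every epoch. Finding a cheaper update and evaluating it in training are left for future work.

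## Appendix A. Theoretical Analysis

### A.1 Proof of Theorem 1

Feasibility is proved for all $N$ in Lemma 4. For the regret, we may assume $N\ge100$, since $\mathcal R\le N$ and $\Lambda\ge1$. In particular, $L\ge\max\{K,9\}$.

For the analysis, we let (3)–(5) run until $t=N$ regardless of the test (6). This changes nothing up to the stopping time. Put
$$g=\frac{G}{3\tau},\qquad \varepsilon=\sqrt{\frac{L}{L+g}},\qquad B=\sqrt{L(L+g)},\qquad W_t(\rho)=\sum_{j\le t}\eta_jf_j(\rho).$$
Then $B=L/\varepsilon=\varepsilon(L+g)\ge L$.

The sequence $\eta_j$ is positive, nonincreasing and at most $1/4$. Summation by parts therefore gives the following fact, for any $\beta\ge0$.

**(S)** If all partial sums of $(b_j)$ are at least $-\beta$, then all partial sums of $(\eta_jb_j)$ are at least $-\beta/4$.

**Lemma 1 (duality).** *We have $\min_{\mathcal P}F=g$.*

*Proof.* Let $\psi(p)=\sum_i\max_k(s_{i,k}+p_k)-\sum_k\gamma_kp_k$, so that $3\tau F(\rho)=\psi(\tau\rho)-S(u)$. By linear programming duality and the integrality of transportation problems, $\min_{p\ge0}\psi=\mathrm{OPT}$. Since $\tau\ge1$, it suffices to find a minimizer in $[0,1]^K$.

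Suppose that a minimizer $p$ has $\delta=\max_kp_k-1>0$, and let $p'_k=(p_k-\delta)_+$. For every $i$,
$$\max_k(s_{i,k}+p_k-\delta)\ge1\ge\max_ks_{i,k}.$$
So passing from $p$ to $p'$ lowers each maximum in $\psi$ by exactly $\delta$. It raises the last term by at most $\delta\sum_k\gamma_k\le\delta N$. Hence $p'\in[0,1]^K$ is also a minimizer. ∎

**Lemma 2 (any order).** *Suppose that (W1) and (W2) hold. For all $t\ge1$ and $\rho\in\mathcal P$,*
$$D_t\le\sum_{j\le t}f_j(\rho)+8W_t(\rho)+L/\eta_t+7L, \tag{7}$$
$$\Gamma_t\ge D_t-16\,W_t(\rho^{t+1})-L/\eta_t-13L. \tag{8}$$

*Proof.* Let $\Phi_t=\min_{\mathcal P}(A_t+Q_t)$, so $\Phi_0=0$. Let $v_j=\nabla a_j$ and
$$H_t=I+\sum_{j\le t}w_{t,j}v_jv_j^\top,\qquad H_t'=H_{t-1}+\eta_tv_tv_t^\top,\qquad \lambda_t=\eta_t\,v_t^\top (H_t')^{-1}v_t .$$

*The potential.* For $\rho\in\mathcal P$, write $x=\rho-\rho^t$. The optimality of $\rho^t$ gives
$$(A_{t-1}+Q_{t-1})(\rho)\ge\Phi_{t-1}+x^\top H_{t-1}x.$$
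Let $d=f_t(\rho^t)\in[0,1]$, so that $a_t(\rho)=d+v_t^\top x$. By (W1),
$$(A_t+Q_t)(\rho)\ge\Phi_{t-1}+d+(1+2\eta_td)\,v_t^\top x+x^\top H_t'x\ge\Phi_{t-1}+d-\lambda_t/\eta_t .$$
The last step minimizes over $x\in\mathbb R^K$ and uses $(1+2\eta_td)^2\le4$. Hence
$$\Phi_t\ge D_t-\sum_{j\le t}\lambda_j/\eta_j. \tag{9}$$

Comparing quadratic parts, (W1) gives $H_t\succeq H_t'$, and (W2) gives $H_N\preceq(1+N/2)I\preceq NI$. By the matrix determinant lemma,
$$\lambda_t=1-\frac{\det H_{t-1}}{\det H_t'}\le\ln\frac{\det H_t}{\det H_{t-1}}.$$
Therefore $\sum_t\lambda_t\le L$, and (9) implies $\Phi_t\ge D_t-L/\eta_t$.

*A bound on absolute values.* Fix $\rho\in\mathcal P$ and let $U_t(\rho)=\sum_{j\le t}\eta_j|a_j(\rho)|$. Since $|a_j(\rho)|\le1$, (W2) gives
$$\Phi_t\le A_t(\rho)+L+2U_t(\rho). \tag{10}$$
From $a_j\le f_j$ and $f_j\ge0$ we get $a_j\le2f_j-|a_j|$ on $\mathcal P$. Combine this with (9), (10), $D_t\ge0$ and $2\eta_j\le1/2$. For all $t$,
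$$\sum_{j\le t}\Big(2f_j(\rho)-\tfrac12|a_j(\rho)|+\lambda_j/\eta_j\Big)\ge-L .$$
Now (S) and $\sum_j\lambda_j\le L$ yield
$$U_t(\rho)\le4W_t(\rho)+3L. \tag{11}$$
Inequality (7) follows from $D_t-L/\eta_t\le\Phi_t$, (10), (11) and $a_j\le f_j$.

*The current dual variables.* Let $z=\rho^{t+1}$. Since $A_t$ is affine, the first-order optimality of $z$ gives, for all $\rho\in\mathcal P$,
$$A_t(\rho)\ge\Phi_t-\big[Q_t(z)+\nabla Q_t(z)^\top(\rho-z)\big].$$
The bracket equals
$$2z^\top\rho-\|z\|_2^2+\sum_{j\le t}w_{t,j}\big(2a_j(z)a_j(\rho)-a_j(z)^2\big).$$
We have $2z^\top\rho-\|z\|_2^2\le\|\rho\|_2^2\le L$ and $|a_j(\rho)|\le1$. By (W2), the bracket is thus at most $L+4U_t(z)$. This bound does not depend on $\rho$, and (11) applied at $z$ gives (8). ∎

For the next lemma, put
$$m_t=N-t+1,\qquad \theta_t=\varepsilon\sqrt{N/m_t},\qquad \nu_t=\frac1{m_t}\sum_{j\ge t}f_j(\rho^t).$$

**Lemma 3 (random order).** *With probability at least $1-N^{-4}$, for all $t$ and all $\rho\in\mathcal P$,*
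$$\sum_{j\le t}f_j(\rho)\le\frac{2t}NF(\rho)+6L, \tag{12}$$
$$\nu_t\ge\frac{F(\rho^t)}{N(1+\theta_t)}-\frac{5L}{m_t\theta_t}-\frac2N, \tag{13}$$
$$\sum_{j\le t}\nu_j\le(1+\varepsilon)(D_t+5B). \tag{14}$$

*Proof.* Let $Z\in[0,1]$ be random and $\theta>0$. Convexity, $e-1\le2$ and $1-e^{-\theta}\ge\theta/(1+\theta)$ give
$$\mathbb Ee^{Z}\le e^{2\mathbb EZ},\qquad \mathbb Ee^{-\theta Z}\le e^{-\theta\,\mathbb EZ/(1+\theta)}. \tag{15}$$
These bounds extend to sums of independent such variables. They also extend to sums sampled without replacement, because the expectation of a continuous convex function of the sum is then at most its value under sampling with replacement [14, Theorem 4]. For such a sum $Z$, each of the events
$$Z\ge2\,\mathbb EZ+5L,\qquad Z\le\frac{\mathbb EZ}{1+\theta}-\frac{5L}\theta$$
has probability at most $e^{-5L}$.

Apply the first bound to $\sum_{j\le t}f_j(\rho)$, and the second, with $\theta=\theta_t$, to $\sum_{j\ge t}f_j(\rho)$. Do this for every $t$ and every $\rho$ in the grid $\{0,1/N,\dots,1\}^K$. Rounding a point of $\mathcal P$ to the grid changes each $f_j$ by at most $1/N$. This gives (12). It also gives (13) with any point of $\mathcal P$ in place of $\rho^t$, and hence with $\rho^t$ itself.

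Given the history before time $t$, including the sampling of weights, the mean of $f_t(\rho^t)$ is $\nu_t$. By (15),
$$\exp\Big(\frac{\varepsilon}{1+\varepsilon}\sum_{j\le t}\nu_j-\varepsilon D_t\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^{5L}$ with probability at most $e^{-5L}$. This gives (14).

The total failure probability is at most $(2N(N+1)^K+1)N^{-5K}\le N^{-4}$. ∎

The next lemma is a deterministic form of the harmonic-sum argument for online matching in a uniform metric [20].

**Lemma 4 (sizes).** *For any sequence of proposals $\hat y$, the rule of Sec. 3.2.3 produces a feasible $y$ with $S(y)\ge S(\hat y)-\tau\mathcal V(\hat y)-K$.*

*Proof.* The number of instances needed by the open clusters never exceeds the number of unlabeled instances. Indeed, this holds at the start, and whenever the two numbers are equal, the next instance goes to an open cluster. So $y$ is feasible.

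Consider the moment just before a redirection at time $t$. Let $O$ be the set of open clusters. For $k\in O$, let $q_k$ be the number of earlier proposals of $k$, and let $r_k$ be the number of earlier redirections to $k$. An open cluster has received every instance proposed to it, so $m_t=\sum_{k\in O}(\gamma_k-q_k-r_k)$. Only $m_t$ proposals remain, so
$$\mathcal V(\hat y)\ge\sum_{k\in O}(\gamma_k-q_k)-m_t=\sum_{k\in O}r_k .$$
The chosen cluster therefore has $r_k\le\mathcal V(\hat y)/|O|$.

While the $j$-th last cluster to close is open, we have $|O|\ge j$. That cluster thus receives at most $\mathcal V(\hat y)/j+1$ redirections. In total there are at most $\tau\mathcal V(\hat y)+K$ redirections, and each costs at most $1$. ∎

For the memory bound, we use the following known result [10]. See also [21] for the dependence on $\delta$ when $p=1$. The case $p=2$ is leverage score sampling.

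**Row sampling theorem.** *Let $p\in\{1,2\}$ and $\alpha,\delta\in(0,1/2)$. Let $X$ have $d$ columns, rows $x_j$, and $\ell_p$ Lewis weights $\omega_j$, which sum to the rank of $X$. For a suitable $r=O(d\alpha^{-2}\log(d/(\alpha\delta)))$, draw $r$ rows independently from any distribution with $\pi_j\ge\omega_j/(2d)$, and give each draw of row $j$ the weight $1/(r\pi_j)$. With probability at least $1-\delta$, for all $z$ the weighted sum of $|x_j^\top z|^p$ over the draws lies within a factor $1\pm\alpha$ of $\|Xz\|_p^p$.*

**Lemma 5 (memory).** *One can maintain weights with $O(K\log^4N)$ nonzero entries such that (W1) and (W2) hold for all $t$ with probability at least $1-N^{-4}$.*

*Proof.* We use merge and reduce [6]. View each $a_j$ as a row in $\mathbb R^{K+1}$. Take $\alpha=1/(10\log_2N)$ and $\delta=N^{-6}$, so that $r=O(K\log^3N)$.

A new row enters a buffer with weight $\eta_t$. A buffer of $r$ rows becomes a block of level $0$. Two blocks of equal level are replaced by one block of the next level as follows. Let $w_j$ be their current weights. Average the normalized $\ell_1$ Lewis weights of the rows $w_ja_j$ and the normalized $\ell_2$ Lewis weights of the rows $\sqrt{w_j}\,a_j$ to get a distribution $\pi$. (If all rows are zero, any distribution will do.) Draw $r$ rows from $\pi$ with fresh randomness, and give each draw of row $j$ the weight $w_j/((1-\alpha)r\pi_j)$.

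Conditionally on the past, with probability at least $1-2\delta$, this step multiplies both $\sum_jw_j|a_j|$ and $\sum_jw_ja_j^2$ at every point by a factor in $[1,(1+\alpha)/(1-\alpha)]$. There are fewer than $N$ such steps, so all succeed with probability at least $1-N^{-4}$. In that case, no step lowers $Q_t$, which gives (W1). No block has level above $\log_2N$, and $(1+3\alpha)^{\log_2N}<2$, which gives (W2). At any time, $O(r\log N)$ rows are stored. ∎

By (1), a stored row is described by two labels and one score difference, since $\sigma$ is shared. The rest of the state, namely $\sigma$, $A_t$, $D_t$, $\rho^t$ and the counters of Sec. 3.2.3, takes $O(K)$ numbers. This proves the memory claims.

*Proof of Theorem 1.* With probability at least $1-2N^{-4}\ge1-N^{-3}$, conditions (W1), (W2) and (12)–(14) all hold. We work on this event. Let $\rho^*$ minimize $F$ on $\mathcal P$. The constants in Steps 1–4 are absolute and do not depend on $C_0$.

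*Step 1: a crude upper bound on $D_t$.* We have $W_t(\rho^*)\le g/4$ and
$$L/\eta_t=4\sqrt{L(L+D_t)}\le(L+D_t)/2+8L.$$
So (7) at $\rho^*$ gives $L+D_t\le6g+32L$. Hence
$$L+D_t\le32(L+g),\qquad L/\eta_t\le23B,\qquad \varepsilon D_t\le32B. \tag{16}$$

*Step 2: a lower bound on $D_t$.* By (14) and (16), $\sum_{j\le t}\nu_j\le D_t+42B$. Now sum (13), using
$$\frac{F}{1+\theta}\ge g-\theta g+\frac{F-g}{1+\theta},\qquad \sum_{j=1}^N\theta_j\le2\varepsilon N,\qquad \sum_{j=1}^N\frac1{m_j\theta_j}\le\frac2\varepsilon .$$
The error terms add up to at most $2\varepsilon g+10B+2\le13B$. Therefore
$$D_t\ge\frac tNg+\frac1N\sum_{j\le t}\frac{F(\rho^j)-g}{1+\theta_j}-55B. \tag{17}$$
Every term of the sum is nonnegative by Lemma 1.

*Step 3: a sharp upper bound on $D_N$.* We claim that $\sum_{j\le N}\eta_j\le56\varepsilon N$. If $g\le L$, then $\varepsilon^2\ge1/2$ and the claim is immediate. Otherwise, $B\le2\varepsilon g$ and $L/g\le2\varepsilon^2$. For $j\ge220\varepsilon N$, (17) then gives $D_j\ge jg/(2N)$, and hence $\eta_j\le\frac\varepsilon2\sqrt{N/j}$. These indices contribute at most $\varepsilon N$, and the earlier ones at most $55\varepsilon N$. This proves the claim.

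By (12), we can apply (S) to $b_j=2F(\rho)/N-f_j(\rho)$. This gives
$$W_t(\rho)\le112\,\varepsilon F(\rho)+2L\qquad\text{for all $t$ and all }\rho\in\mathcal P. \tag{18}$$
In particular, $W_N(\rho^*)=O(B)$. So (7) and (16) give $D_N\le g+O(B)$.

*Step 4: the algorithm stops.* Let $J=\{j:\varepsilon N/4\le m_j\le\varepsilon N/2\}$. Since $g\le N$, we have $\varepsilon N\ge N/\sqrt{N+1}\ge8$, so $|J|\ge\varepsilon N/8$. Also, $\theta_j\le2$ on $J$. Comparing (17) at $t=N$ with Step 3 gives
$$\sum_{j\in J}\big(F(\rho^j)-g\big)=O(NB).$$
Hence some $j\in J$ has $\varepsilon F(\rho^j)\le\varepsilon g+O(B)=O(B)$.

Put $t=j-1=N-m_j$. Then $t\ge N/2$ and $(N-t)/t\le\varepsilon$. By (18), $W_t(\rho^{t+1})=O(B)$. So (8) and (16) give
$$\frac NtD_t-\Gamma_t\le\varepsilon D_t+(D_t-\Gamma_t)=O(B).$$
Furthermore, (17) gives $D_t\ge g/2-55B$, and $55B\le(L+g)/4+55^2L$. Thus $L+g=O(L+D_t)$, that is, $B=O(\sqrt{L(L+D_t)})$. For a sufficiently large absolute constant $C_0$, the test (6) therefore holds at this $t$.

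*Step 5: the output is good.* Let $t$ now be the first time at which (6) holds. By (6), (16), (17) and $t\ge N/2$,
$$\Gamma_t\ge g-110B-6C_0B .$$
Let $\hat y$ be the actual sequence of proposals, so that $\hat y_j=u_j$ for $j>t$. Since $a_{j,u_j}\ge0$ on $\mathcal P$, identity (2) gives
$$S(\hat y)-\tau\mathcal V(\hat y)\ge S(u)+3\tau\Gamma_t\ge\mathrm{OPT}-O(\tau B).$$
Lemma 4 now gives $\mathcal R(y)=O(\tau B+K)$. Finally, $\tau B\le\Lambda+\sqrt{\Lambda G}$ and $K\le\Lambda$. ∎

### A.2 Proof of Corollary 1

Let $x_e=\max\{1,\mathcal R(y^e)/(4C^2\Lambda)\}$, so that $x_0\le N$. If the bound of Theorem 1 holds in epoch $e+1$, then
$$\mathcal R(y^{e+1})\le2C^2\Lambda\sqrt{x_e}+C\Lambda\le4C^2\Lambda\sqrt{x_e}.$$
Hence $x_{e+1}\le\sqrt{x_e}$. After $\lceil\log_2\log_2N\rceil$ epochs we have $x_e\le2$. A union bound over the epochs gives the stated probability. ∎

### A.3 Proof of Corollary 2

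Apply Theorem 1 in each epoch conditionally on the past, and take a union bound. Let $Z=\sum_e\mathcal R_e$. Since $G_e=\mathcal R_e+S_e(y^e)-S_e(y^{e-1})$ and $0\le S_e\le N$, telescoping gives
$$\sum_eG_e\le Z+N+\Delta .$$
By Theorem 1 and the Cauchy–Schwarz inequality,
$$Z\le C\sqrt{\Lambda T(N+\Delta)}+C\sqrt{\Lambda TZ}+C\Lambda T .$$
The middle term is at most $Z/2+C^2\Lambda T/2$, which proves the first bound. That bound implies $Z=O(N+\Delta+\Lambda T)$, which proves the second. ∎

### A.4 Proof of Theorem 2

The construction places a multi-secretary instance with a rare middle type, in the spirit of [3, 16], on each of several pairs of clusters.

*Construction.* Give every instance a *home*. Each cluster is the home of $\gamma$ instances, and cluster $1$ is also the home of the remaining $N-K\gamma$. The stored labeling $u$ sends every instance home.

Fix integers $1\le P\le K/2$ and $h\ge1$ with $m=h^2\le\gamma$. Consider the pairs $(a,b)=(2q-1,2q)$ for $q\le P$. In each pair, make $m$ instances with home $a$ and $m$ with home $b$ *active*. An active instance has a type $\kappa\in\{1,2,3\}$. Its score is $2/3$ on $a$, $2/3-\kappa/12$ on $b$, and $0$ elsewhere. A fixed set of $h$ active instances in the pair has type $2$. The other $n=2m-h$ get type $1$ or $3$ by independent fair coins.

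All remaining instances are *anchored*, meaning that their home score exceeds their other scores by at least $1/3$. Unless stated otherwise, they score $1/3$ at home and $0$ elsewhere.

*The optimum.* Let $X$ be the number of type-1 instances in a pair. Set
$$p_b=\begin{cases}1/12,&X\ge m,\\ 3/12,&X\le m-h,\\ 2/12,&\text{otherwise,}\end{cases}$$
and set $p_k=0$ for every cluster that is not the second member of one of the $P$ pairs.

Let $y^*$ send anchored instances home. In each pair, let it send $m$ active instances of lowest type to $b$ and the others to $a$. Then $y^*$ is feasible, every instance maximizes $s_{i,k}+p_k$ at its label, and every cluster with $p_k>0$ has size exactly $\gamma$. By complementary slackness, $y^*$ is optimal, and for every labeling $y$,
$$\mathcal R(y)+\mathcal V(y)=\sum_i\Big[\max_k(s_{i,k}+p_k)-s_{i,y_i}-p_{y_i}\Big]+\sum_k\Big[p_k(n_k(y)-\gamma)+(\gamma-n_k(y))_+\Big]. \tag{19}$$
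Every bracket is nonnegative, since $0\le p_k\le1$. Both $u$ and $y^*$ send $m$ active instances of each pair to $b$, so $G\le Pm/6$.

*The loss of a type-2 instance.* Its bracket in (19) is at least $1/12$ if it is labeled $b$ and $X\ge m$. The same holds if it is not labeled $b$ and $X\le m-h$. These two events for $X$ are $X-n/2\ge h/2$ and $X-n/2\le-h/2$.

Condition on the order, on the randomness of the algorithm, and on all scores seen when this instance is labeled. We show that, with probability bounded below by an absolute constant, both events still have conditional probability bounded below by an absolute constant.

The number $j$ of coins of this pair that precede the instance is uniform on $\{0,\dots,n\}$. So $j\le n/2$ with probability at least $1/2$. Given such an order, the number of type-1 outcomes among these $j$ coins has variance at most $h^2/4$. By Chebyshev's inequality, it is within $h$ of its mean with probability at least $3/4$. At least $n/2\ge h^2/2$ coins are then unseen, so a deviation of $3h/2$ among them is less than five standard deviations. By the central limit theorem, there is an absolute $h_0$ such that, for $h\ge h_0$, this deviation has probability at least an absolute constant in each direction.

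For $h<h_0$, we use instead the event $j=0$, which has probability $1/(n+1)$. On it, both events have conditional probability at least $2^{-n}$, where $n\le2h_0^2$.

Thus each type-2 instance contributes at least an absolute constant $c_1>0$ to (19) in expectation, and
$$\mathbb E[\mathcal R+\mathcal V]\ge c_1Ph. \tag{20}$$
In each part below, averaging over the coins then gives a fixed input.

*Part 1.* If $\bar G\ge K$, take $P=\lfloor K/2\rfloor$ and $h=\lfloor\sqrt{\bar G/K}\rfloor$. Otherwise, take $P=\min\{\lfloor K/2\rfloor,\lfloor\bar G\rfloor\}$ and $h=1$. In both cases, $h^2\le\gamma$ and $G\le\bar G$, and (20) gives the claim.

*Part 2.* Take $P=\lfloor K/2\rfloor$ and $h=\lfloor\sqrt{\gamma/T}\rfloor$. Since $Tm\le\gamma$, we can use disjoint sets of active instances, with fresh coins, in the $T$ epochs. Before its active epoch, an instance scores $1/3$ at home and $0$ elsewhere. After that epoch, it scores $1$ at home, $2/3$ at the other cluster of its pair, and $0$ elsewhere. It is anchored in both periods, and none of its scores ever decreases. Inequality (20) holds in each epoch conditionally on the past. The total is at least $c_1TPh=\Omega(K\sqrt{\gamma T})$.

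*Part 3.* Apply Part 1 with $\bar G=K\gamma$, and then replace $u$ by $y^*$. Now $G=0$, and the behavior of the algorithm is unchanged.

*Part 4.* Choose integers $P\le K/2$ and $m\le\gamma$ with $Pm\le\bar G$ and $Pm=\Omega(\bar G)$. In each pair, let $m$ active instances of type $2$ arrive first. A single fair coin gives all the other $m$ active instances type $1$ or all of them type $3$. Identity (19) holds with $p_b=1/12$ in the first case and $p_b=3/12$ in the second. Each type-2 instance is labeled before the coin is revealed, so it contributes at least $1/24$ in expectation. The total is at least $Pm/24$, while $G\le Pm/6\le\bar G$. ∎
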